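\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Comp}{\mathrm{R}}
\newcommand{\Alt}{\mathcal{A}}
\newcommand{\Pairs}{\mathcal{C}}
\newcommand{\Loss}{\mathcal{L}}

\title{A Maximum Principle for the Monotonicity of\\ Generalized Bradley-Terry Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When alternatives are scored from paired comparisons, better results ought to earn a better score. Fageot, Farhadkhani, Hoang and Villemaud proved that this holds, strictly, for the maximum a posteriori (MAP) estimator of every generalized Bradley-Terry (GBT) model with a Gaussian prior. Their proof linearizes the estimator and studies the inverse of a diagonally dominant matrix. In this article, we give a one-paragraph proof that needs neither step. We consider an alternative whose score gains the most, and read off from its first-order condition that it must be the one whose results improved. The argument treats discrete and continuous comparisons together, and also shows that the favored alternative gains strictly more than any other. For completeness, we rederive the Lipschitz-resilience of the estimator, with half the original constant.
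\end{abstract}

\section{Introduction}

Players, candidates and online content are often scored from comparisons made two at a time. A basic demand on such a scoring is that nobody be penalized for doing better: if a team turns a defeat into a victory, or wins by a wider margin, its score should go up.

This is not obvious for scores fitted to a probabilistic model. They solve a coupled nonlinear system, and one changed result can move all of them. In particular, the beaten opponent now looks weaker, which lowers the value of results obtained against it. \citet{fageot2024} introduced the generalized Bradley-Terry (GBT) models and showed, as their main theorem (Theorem~2 there), that these indirect effects never cancel the direct one.

\subsection{Contributions}

We give a simpler proof of this theorem, at full strength (Theorem~\ref{theo:monotone} below). The original proof has four stages.
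\begin{enumerate}
\item It reduces the claim to changes of a single comparison, with one criterion for continuous comparisons and another for discrete ones.
\item It differentiates the estimator with respect to the data, which gives a linear system.
\item It compares entries of the inverse of this system, using the theory of M-matrices and a Schur complement.
\item It repeats the argument with finite differences in the discrete case.
\end{enumerate}
Our proof has none of these stages. It compares the old and the new scores directly, at a single coordinate. About the model, it uses only that the derivative of the cumulant-generating function is odd and nondecreasing.

The same lines show that the favored alternative gains strictly more than every other one. They also apply to independent non-Gaussian priors, repeated comparisons and asymmetric root laws (Proposition~\ref{prop:general}).

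So that both guarantees of \citet{fageot2024} are covered, we also prove their resilience theorem (Theorem~3 there), with the constant $4\sqrt2$ lowered to $2\sqrt2$. That part only streamlines their strong convexity argument.

\subsection{Related Works}

Later proofs of the monotonicity of GBT scores keep the matrix approach. \citet{fageot2025} extend the theorem, in its non-strict form, to repeated comparisons and to a class of embeddings. They differentiate the estimator along a path of losses, and reprove the matrix inequality from a diffusion viewpoint. \citet[Proposition~4]{bareilles2025} use diagonally dominant matrices to show that the favored alternative gains at least as much as any other. \citet{fageot2026} combine comparisons with ratings, and obtain Lipschitz-resilience and the monotonicity of the score difference of the modified pair.

Related properties are older than GBT models. \citet{noothigattu2020} prove the monotonicity of score differences for maximum likelihood estimators, with binary outcomes and no prior. The generalized row sum method of \citet{chebotarev1994} solves a linear system of the same form as that of the Gaussian root law, and is known to be monotone; see also the axiomatic study of \citet{gonzalez2014}.

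Both of our ingredients are classical. Writing the first-order condition as a balance between observed and expected totals goes back to \citet{zermelo1929}. \citet{szczecinski2026} uses it for MAP estimators to compare two players within one data set. Examining the coordinate that moves the most is the discrete maximum principle. In economics, it underlies the Hicksian laws of comparative statics for gross substitutes \citep{morishima1960}; see \citet{fujimoto1980} for related global results without determinants or calculus. Our contribution is to observe that this principle, together with the zero mean of the scores, already proves the GBT theorem, strictness included. We know of no earlier proof of the theorem along these lines.

\subsection{Outline}

Section~\ref{sec:gbt} recalls the models, and Section~\ref{sec:map} writes down the equations satisfied by the MAP scores. Section~\ref{sec:monotone} states the monotonicity theorem and proves it in full. Section~\ref{sec:resilience} deals with resilience, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

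\section{Generalized Bradley-Terry Models}\label{sec:gbt}

In this section, we recall the setting of \citet{fageot2024} and one textbook fact on cumulant-generating functions.

\subsection{The Setting}

Let $\Alt$ be a finite set of alternatives. The compared pairs form a set $\Pairs$ of ordered pairs of distinct alternatives, which contains $(ba)$ whenever it contains $(ab)$. We write $\Alt_a=\{b : (ab)\in\Pairs\}$. A \emph{comparison matrix} is a real family $\Comp=(r_{ab})_{(ab)\in\Pairs}$ with $r_{ba}=-r_{ab}$. For scores $\Theta=(\theta_a)_{a\in\Alt}$, we write $\theta_{ab}=\theta_a-\theta_b$.

A \emph{root law} is a symmetric probability law $f$ on $\R$ whose cdf $F$ satisfies $\int \mathrm{e}^{tr}\,\mathrm{d}F(r)<\infty$ for all $t\in\R$. In the \emph{$f$-GBT model}, the comparisons of different pairs are independent given $\Theta$, and the law of $r_{ab}$ is proportional to $\mathrm{e}^{r\theta_{ab}}\,\mathrm{d}F(r)$. A larger $r_{ab}$ is thus evidence in favor of $a$.

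\subsection{Cumulant-Generating Functions}

Let $\Phi_f(t)=\log\int \mathrm{e}^{tr}\,\mathrm{d}F(r)$, and let $r_{\max}\le\infty$ be the supremum of the support of $f$.

\begin{proposition}\label{prop:phi}
The function $\Phi_f$ is smooth, its derivative $\Phi_f'$ is odd and nondecreasing, and $|\Phi_f'|\le r_{\max}$.
\end{proposition}

This holds because $\Phi_f'$ is a mean and $\Phi_f''$ a variance. The routine verification is in the Appendix.

\section{MAP Scores and Their Balance Equations}\label{sec:map}

In this section, we define the estimator and compute its first-order condition.

\subsection{Maximum A Posteriori Estimator}

Under the prior $\mathcal N(0,\sigma^2 I)$, the negative log-posterior is, up to a constant,
\begin{equation}\label{eq:loss}
\Loss(\Theta|\Comp)=\frac{1}{2\sigma^2}\sum_{c\in\Alt}\theta_c^2+\frac12\sum_{(cd)\in\Pairs}\bigl(\Phi_f(\theta_{cd})-r_{cd}\theta_{cd}\bigr).
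\end{equation}
The factor $\frac12$ counts each comparison once.\footnote{This agrees with the gradient used in the proofs of \citet{fageot2024}. Omitting the factor amounts to doubling $\sigma^2$, and our theorems imply theirs under either convention.} Since $\Phi_f$ is convex, $\Loss(\cdot|\Comp)$ is $(1/\sigma^2)$-strongly convex. It therefore has exactly one critical point, which is its minimizer. This is the \emph{MAP estimator} $\Theta^*(\Comp)$. It is defined for every comparison matrix, whether or not the entries lie in the support of $f$.

\subsection{The Balance Equations}

Call $s_c=\sum_{d\in\Alt_c}r_{cd}$ the \emph{total} of the alternative $c$. At $\Theta=\Theta^*(\Comp)$, the condition $\partial_{\theta_c}\Loss=0$ reads
\begin{equation}\label{eq:balance}
\frac{\theta_c}{\sigma^2}+\sum_{d\in\Alt_c}\Phi_f'(\theta_c-\theta_d)=s_c\qquad\text{for every }c\in\Alt.
\end{equation}
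Add these equations. The pairs $(cd)$ and $(dc)$ cancel on the left because $\Phi_f'$ is odd, and on the right because $r_{dc}=-r_{cd}$. As in \citet{fageot2024}, this leaves
\begin{equation}\label{eq:zero}
\sum_{c\in\Alt}\theta_c=0.
\end{equation}

\section{Monotonicity of MAP Scores}\label{sec:monotone}

In this section, we deduce the monotonicity theorem from \eqref{eq:balance} and \eqref{eq:zero}, and then record two by-products.

\subsection{Partial Orders over Comparison Matrices}

\begin{definition}[\citealp{fageot2024}]\label{def:order}
Let $\Comp,\Comp'$ be comparison matrices over the same set $\Pairs$, and let $a\in\Alt$. We write $\Comp<_a\Comp'$ when $r'_{ab}\ge r_{ab}$ for all $b\in\Alt_a$, at least one of these inequalities is strict, and $r'_{cd}=r_{cd}$ whenever $a\notin\{c,d\}$. An estimator $\widehat\Theta$ is \emph{strictly increasing} when $\Comp<_a\Comp'$ always implies $\widehat\theta_a(\Comp)<\widehat\theta_a(\Comp')$.
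\end{definition}

The non-strict order only adds the case $\Comp=\Comp'$, so it needs no separate treatment.

\subsection{The Maximum Principle}

\begin{theorem}\label{theo:monotone}
For every root law $f$ and every $\sigma^2>0$, the MAP estimator is strictly increasing. More precisely, if $\Comp<_a\Comp'$, then the vector of gains $u=\Theta^*(\Comp')-\Theta^*(\Comp)$ satisfies
\[
u_a>0\qquad\text{and}\qquad u_a>u_c\quad\text{for all }c\neq a.
\]
\end{theorem}

\begin{proof}
Write $\theta_c,s_c$ and $\theta'_c,s'_c$ for the scores and totals under $\Comp$ and $\Comp'$. By Definition~\ref{def:order} and antisymmetry, $s'_a>s_a$, while $s'_c\le s_c$ for all $c\ne a$. The scores determine the totals through \eqref{eq:balance}, so $u\neq0$. Let $c$ be any alternative with the largest gain. The gains sum to zero by \eqref{eq:zero}, so $u_c>0$. The inequalities $u_c>0$ and $u_c\ge u_d$ say that
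\[
\theta'_c>\theta_c\qquad\text{and}\qquad\theta'_c-\theta'_d\ge\theta_c-\theta_d\quad\text{for all }d.
\]
Since $\Phi_f'$ is nondecreasing, \eqref{eq:balance} gives $s'_c>s_c$. Hence $c=a$.
\end{proof}

\subsection{Other Priors and Root Laws}

\citet{fageot2024} remark that their proof extends to independent priors with a strongly convex negative log-density. Ours extends as well, and the symmetry of the root law turns out to be only a notational convenience.

Consider a finite list of comparisons $(a_n,b_n,r_n)$ with $a_n\neq b_n$, in which pairs may repeat. Each comparison has its own law $f_n$, with finite exponential moments but not necessarily symmetric. For each $c\in\Alt$, let $\rho_c:\R\to\R$ be differentiable and strictly convex. The loss is now
\begin{equation}\label{eq:generalloss}
\sum_{c\in\Alt}\rho_c(\theta_c)+\sum_n\bigl(\Phi_{f_n}(\theta_{a_nb_n})-r_n\theta_{a_nb_n}\bigr),
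\end{equation}
and the totals are $s_c=\sum_{n:a_n=c}r_n-\sum_{n:b_n=c}r_n$.

\begin{proposition}\label{prop:general}
Let $\Theta$ and $\Theta'$ minimize \eqref{eq:generalloss} for the values $(r_n)$ and $(r'_n)$, respectively. Assume that $s'_a>s_a$ and that $s'_c\le s_c$ for all $c\neq a$. Then $u=\Theta'-\Theta$ satisfies $u_a>0$ and $u_a>u_c$ for all $c\ne a$.
\end{proposition}

The proof is in the Appendix. The minimizers exist as soon as the $\rho_c$ are strongly convex.

\textit{Remark.} Strictness requires some smoothness of the prior. With $\rho_c(t)=t^2/2+|t|$, a symmetric root law and a single comparison $r$, the minimizer is $0$ for every $r\in[-1,1]$.

\subsection{Effect of a New Comparison}

We also recover the effect of a new comparison on the score of a compared alternative \citep[cf.][Proposition~8]{fageot2024}. The proof is in the Appendix.

\begin{proposition}\label{prop:new}
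Let $\Comp'$ be obtained from $\Comp$ by adding a comparison $r'_{ab}=-r'_{ba}$ for a pair $(ab)\notin\Pairs$. Then $\theta^*_a(\Comp')-\theta^*_a(\Comp)$ has the same sign as $r'_{ab}-\Phi_f'(\theta^*_{ab}(\Comp))$. If the latter is zero, then no score changes.
\end{proposition}

\section{Lipschitz-Resilience of MAP Scores}\label{sec:resilience}

In this section, we bound how far the scores can move. Let $\Comp$ and $\Comp'$ be comparison matrices over possibly different sets $\Pairs$ and $\Pairs'$. Call an unordered pair \emph{modified} if it is compared in only one of the two matrices, or in both with different values. Let $\Delta(\Comp,\Comp')$ be the number of modified pairs.

\begin{theorem}\label{theo:resilient}
If $r_{\max}<\infty$ and the entries of $\Comp$ and $\Comp'$ lie in $[-r_{\max},r_{\max}]$, then
\[
\|\Theta^*(\Comp')-\Theta^*(\Comp)\|_2\le2\sqrt2\,r_{\max}\,\sigma^2\,\Delta(\Comp,\Comp').
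\]
\end{theorem}

The proof is in the Appendix. This implies Theorem~3 of \citet{fageot2024}, whose bound is twice as large and is vacuous when $r_{\max}=\infty$.

\section{Conclusion and Future Perspective}\label{sec:conclusion}

The monotonicity of GBT scores has a short explanation: when the scores move, an alternative with the largest gain must have increased its total, and only the favored alternative has done so. The argument relies on each alternative having its own balance equation. It therefore does not apply as it stands to the models with embeddings of \citet{fageot2025}, and we have not treated estimators with infinite scores. Adapting it to these two settings is a natural next step.

\appendix

\begin{center}
{\huge Appendix}
\end{center}

\section{Proof of Proposition~\ref{prop:phi}}

For $|t|\le T$ and any integer $k\ge0$, we have $|r|^k\mathrm{e}^{tr}\le k!\,(\mathrm{e}^{(T+1)r}+\mathrm{e}^{-(T+1)r})$, and the right-hand side is integrable for $\mathrm{d}F$. We may therefore differentiate under the integral, and $\Phi_f$ is smooth. Doing so shows that $\Phi_f'(t)$ and $\Phi_f''(t)$ are the mean and the variance of the probability law $\mathrm{e}^{tr-\Phi_f(t)}\,\mathrm{d}F(r)$, which has the same support as $f$. Hence $|\Phi_f'|\le r_{\max}$ and $\Phi_f''\ge0$. Finally, the symmetry of $f$ makes $\Phi_f$ even, so $\Phi_f'$ is odd. \qed

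\section{Proofs of the By-Products on Monotonicity}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The proof that $\Phi_f$ is smooth and convex did not use symmetry, so each $\Phi_{f_n}'$ exists and is nondecreasing. The balance equations become
\begin{equation}\label{eq:generalbalance}
\rho_c'(\theta_c)+\sum_{n:a_n=c}\Phi_{f_n}'(\theta_c-\theta_{b_n})-\sum_{n:b_n=c}\Phi_{f_n}'(\theta_{a_n}-\theta_c)=s_c .
\end{equation}
Since $s'_a\ne s_a$, we have $u\ne0$. In the sum of \eqref{eq:generalbalance} over $c$, each comparison appears once with each sign, on both sides. Thus $\sum_c\rho_c'(\theta_c)=0$, and likewise $\sum_c\rho_c'(\theta'_c)=0$. As $\rho_c'(\theta'_c)-\rho_c'(\theta_c)$ has the sign of $u_c$, some gain is positive.

Let $c$ be any alternative with the largest gain. From $\Theta$ to $\Theta'$, the first term of \eqref{eq:generalbalance} strictly increases, the first sum does not decrease, and the second sum does not increase. Hence $s'_c>s_c$, and $c=a$.
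\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:new}]
Let $\Theta=\Theta^*(\Comp)$, and let $\Comp^\circ$ extend $\Comp$ by $r^\circ_{ab}=\Phi_f'(\theta_{ab})=-r^\circ_{ba}$. At $\Theta$, passing from $\Comp$ to $\Comp^\circ$ adds equal terms to the two sides of \eqref{eq:balance}, so $\Theta^*(\Comp^\circ)=\Theta$. According as $r'_{ab}$ is larger than, equal to or smaller than $r^\circ_{ab}$, we have $\Comp^\circ<_a\Comp'$, $\Comp^\circ=\Comp'$ or $\Comp'<_a\Comp^\circ$. The claim now follows from Theorem~\ref{theo:monotone}.
\end{proof}

\section{Proof of Theorem~\ref{theo:resilient}}

Let $\Theta=\Theta^*(\Comp)$, $\Theta'=\Theta^*(\Comp')$ and $u=\Theta'-\Theta$. Since $\nabla\Loss(\Theta'|\Comp')=0$, the vector $g=\nabla\Loss(\Theta'|\Comp)$ can be written as
\[
g=\nabla\Loss(\Theta'|\Comp)-\nabla\Loss(\Theta'|\Comp').
\]
The prior and the unmodified pairs cancel in this difference. With $(e_c)_{c\in\Alt}$ the canonical basis, a modified pair $\{c,d\}$ contributes $\eta\,(e_c-e_d)$, where
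\[
\eta=\begin{cases}
r'_{cd}-r_{cd}&\text{if }(cd)\in\Pairs\cap\Pairs',\\
\Phi_f'(\theta'_{cd})-r_{cd}&\text{if }(cd)\in\Pairs\setminus\Pairs',\\
r'_{cd}-\Phi_f'(\theta'_{cd})&\text{if }(cd)\in\Pairs'\setminus\Pairs.
\end{cases}
\]
In each case $|\eta|\le2r_{\max}$, so $\|g\|_2\le2\sqrt2\,r_{\max}\,\Delta(\Comp,\Comp')$. By strong convexity and $\nabla\Loss(\Theta|\Comp)=0$,
\[
\frac{\|u\|_2^2}{\sigma^2}\le\bigl\langle\nabla\Loss(\Theta'|\Comp)-\nabla\Loss(\Theta|\Comp),\,u\bigr\rangle=\langle g,u\rangle\le\|g\|_2\,\|u\|_2 .
\]
Therefore $\|u\|_2\le\sigma^2\|g\|_2\le2\sqrt2\,r_{\max}\,\sigma^2\,\Delta(\Comp,\Comp')$. \qed

\end{document}
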